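# Random-Order and Free-Order Prophet Inequalities from $\Theta(\sqrt{\log n})$ Continuous Statistics

Claude

*Autonomous unpublished manuscript*

## Abstract

Lapointe and Zhang 2024 showed that finitely many moments of each distribution do not give a constant prophet inequality. We ask how many numbers a gambler needs about each of $n$ independent distributions if it may replace the moments by any continuous statistics, fixed deterministically in advance. When the order of the boxes is random or chosen by the gambler, the answer is $\Theta(\sqrt{\log n})$. With $o(\sqrt{\log n})$ statistics per box, the optimal ratio tends to $1/e$, which is achievable with no information. With $O(\sqrt{\epsilon^{-1}\log n})$ statistics and $n$ large, it is within $\epsilon$ of the optimal worst-case ratio under full knowledge. For generalized moments $\mathbf E\{\varphi(X)\}$, the same transition occurs at $\Theta(\log n)$. We prove the impossibility for this special case first, extend it using a Borsuk–Ulam theorem for trees, and then construct the matching gamblers.

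## 1 The Classic Problem

There are $n$ boxes containing independent, non-negative random variables $X_1,\dots,X_n$ with finite means and distributions $F_1,\dots,F_n$. A gambler opens them one at a time, sees the label and value of each, and may keep a value only at the moment it appears. Its *ratio* is the largest $\rho$ such that its expected reward is at least $\rho\,\mathbf E\{\max_i X_i\}$ on every instance.

### Classic results

If the distributions are known and the order is fixed, the optimal ratio is $1/2$ (Krengel and Sucheston 1978, Samuel-Cahn 1984). We study two other standard models. In *random order*, also called prophet secretary, the boxes arrive in a uniformly random order. In *free order*, the gambler chooses which box to open next.

In either model, let $\Gamma$ be the optimal ratio under full knowledge, in the worst case over $n$. It is known that $\Gamma>0.68$ (Chen, Huang, Li, and Tang 2025). With no knowledge, the secretary rule has ratio at least $1/e$. Correa, Dütting, Fischer, and Schewior 2019 proved that this is asymptotically optimal. We will use the following finite form of their result.

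**Theorem 1** (Correa, Dütting, Fischer, Schewior, and Ziliotto 2021)**.** *For every $\gamma>0$, there are an integer $N$ and a random distribution $H$, drawn from a finite set of finitely supported distributions on $[0,\infty)$, with the following property. If $\xi_1,\dots,\xi_N$ are i.i.d. from $H$ conditionally on $H$, then $\Pi=\mathbf E\{\max_{i\le N}\xi_i\}>0$, and every randomized stopping rule that observes only the $\xi_i$ earns at most $(1/e+\gamma)\Pi$ in expectation.*

Here $N$ can be taken arbitrarily large, because the secretary rule strictly beats $1/e$ for each fixed $N$.

### Moment-Knowledge Scenario

Correa, Foncea, Hoeksma, Oosterwijk, and Vredeveld 2019 asked what a gambler can do with a few moments of each distribution. Lapointe and Zhang 2024 ruled out a constant ratio in fixed order. Correa, Cristi, Livanos, Verdugo, and Zhang 2026 showed that the optimal ratio there is $\Theta(1/\log n)$, even with all integer moments. In random order, Cristi, Russo, and Zhang 2026 proved that all integer moments do not improve the worst-case probability of selecting the maximum.

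These proofs use algebraic identities specific to the functions $x^j$, so they leave open whether other statistics would do better. Some kinds of information certainly help. One quantile goes a long way when the boxes are known to be i.i.d. (Li, Wu, and Wu 2022). The single number $\mathbf E\{\max_iX_i\}$ gives ratio $0.6902$ in random order (Feng, Jin, Wu, and Xiang 2026), but it depends on all the distributions jointly. Random information is also powerful: $O_\epsilon(1)$ samples per box give $\Gamma-\epsilon$ (Cristi and Ziliotto 2024).

### Summary-Knowledge Scenario

As in the moment problem, we describe each distribution separately by $k$ deterministic real numbers. However, we let the gambler design these numbers, subject only to a weak continuity condition given in Section 2. Some condition is needed, since one real number can otherwise encode a whole distribution. Let $\rho_n(k)$ be the supremum of the ratios of such gamblers on $n$ boxes.

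**Theorem 2.** *There is an absolute constant $C$ with the following property. For every $\epsilon\in(0,1)$ there is $c>0$ such that, for all sufficiently large $n$, in both random order and free order:*

*(a) if $k\le c\sqrt{\ln n}$, then $\rho_n(k)\le 1/e+\epsilon$;*

*(b) if $k\ge C\sqrt{\epsilon^{-1}\ln n}$, then $\rho_n(k)\ge\Gamma-\epsilon$. The statistics can be chosen continuous in the Wasserstein-1 distance.*

Thus any fixed improvement on the secretary rule requires the same order of information as coming arbitrarily close to $\Gamma$. If the statistics must be expectations, the required number is squared.

**Theorem 3.** *If every statistic must be a generalized moment $\mathbf E\{\varphi(X_i)\}$, then Theorem 2 holds with $k\le c\ln n$ in (a) and $k\ge C\epsilon^{-1}\ln n$ in (b).*

Both theorems concern exact statistics, and we make no claim about running time. They do not cover infinite lists of statistics, such as the full moment sequence.

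## 2 Preliminaries

A *statistic* is a real-valued function $f$ of a distribution. We call it *continuous* if $f(F_m)\to f(F)$ whenever $F_m\to F$ in total variation and all these distributions have the same interval $[0,v]$ as their support. Every quantile is continuous in this sense, as is every Wasserstein-continuous statistic. So is every *generalized moment* $\mathbf E\{\varphi(X)\}$, where $\varphi$ is Borel and bounded on bounded sets. Our impossibility proofs use only bounded distributions, so it does not matter what is reported when such an expectation is infinite or undefined.

A *summary* is a list of $k$ continuous statistics. A *$k$-statistic gambler* fixes summaries $f_1,\dots,f_n$, which may depend on $n$ and differ between boxes. It is told $f_1(F_1),\dots,f_n(F_n)$ and then chooses a possibly randomized rule.

We now isolate the property of a summary that forces the ratio $1/e$. Fix a small $\gamma>0$ and take $N\ge\gamma^{-3}$, $H$ and $\Pi$ from Theorem 1. After scaling and adding unused values, we may assume that $H$ is always supported on distinct numbers $s_r\in[0,1]$, indexed by $r\in\mathbb Z_p$ for an odd prime $p$. Let $K\ge p$ be a large constant, assume $k\ge1$, and put
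$$W=(p-1)k+1,\qquad b_\ell=K^{-6\ell}.$$

Let $\Omega$ consist of an outcome $o$ of value $0$ and the outcomes $(\ell,r)$ of value $K^\ell s_r$, for $1\le\ell\le W^2$ and $r\in\mathbb Z_p$. We call $\ell$ the *level* of $(\ell,r)$. For a distribution $P$ on $\Omega$, let $\bar P$ be the law of its value, mixed with weight $1/(nK^{W^2})$ on the uniform distribution on $[0,K^{W^2}]$. Then $P\mapsto f(\bar P)$ is continuous for every summary $f$. We call $f(\bar P)$ the summary of $P$.

We say that $f$ is *blind at level $j$* if there are distributions $C^r$ on $\Omega$, for $r\in\mathbb Z_p$, that are all finite mixtures of distributions with one common summary, give mass at least $1/2$ to $o$, and satisfy the following with $b=b_j$.

1. $C^r(j,r')=b\,\mathbf 1_{r=r'}+b/K$.
2. Each level $\ell>j$ has total mass at most $2bK^{-2(\ell-j)}$ under $C^r$.
3. Each outcome $\omega$ of level $\ell<j$ satisfies
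$$C^0(\omega)\ge bK^{6(j-\ell)-1},\qquad |C^r(\omega)-C^0(\omega)|\le bK^{2(j-\ell)}.$$

**Lemma 4.** *Given $\epsilon>0$, the constants $\gamma$ and $K$ can be chosen independently of $n$ and $k$ so that the following holds in both order models. If at least $NK^{6j}$ of the summaries $f_i$ are blind at the same level $j$, then the gambler's ratio is at most $1/e+\epsilon$.*

**Remark.** *Condition 1 lets us plant $H$ at level $j$. Condition 2 makes the higher levels worthless. Condition 3 hides the changes at lower levels in sampling noise, which matters because the gambler can learn from rejected boxes. Planting a hard instance by mixing laws with equal moments is an idea of Cristi, Russo, and Zhang 2026.*

*Proof of Lemma 4.* Choose $m=\lfloor(1-\gamma)N/b\rfloor$ of the blind boxes and make all other boxes zero. Draw $H$, and give each chosen box $i$ the mixture $\sum_rH(s_r)C_i^r$, by independently drawing a component $P$ and setting $F_i=\bar P$. The summaries do not depend on these random choices, so the gambler always uses the same rule. If its ratio is $\rho$, then after averaging it earns at least $\rho$ times the expected maximum.

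Divide all values by $K^j$. Implied constants below depend only on $N$ and $p$. We compare our experiment with an *ideal* one. There, conditionally on $H$, each chosen box $i$ is independently *special* with probability $b$, in which case its value is drawn from $H$. It has outcome $\omega$ with probability $C_i^0(\omega)$ for each $\omega$ of level below $j$, and outcome $o$ otherwise.

Removing the uniform component changes the expected reward and expected maximum by at most $K^{-j}$. Next, move to $o$ the masses $b/K$ in condition 1 and all mass above level $j$. The expected number of affected boxes and their expected total value are both at most
$$m\Big(\frac{pb}K+\sum_{h\ge1}2bK^{-2h}K^h\Big)=O(1/K).$$
All other values are at most $1$, so both expectations change by $O(1/K)$.

Given $H$, the law of each box now differs from the ideal law only below level $j$ and at $o$. By condition 3, the levels below $j$ contribute at most
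$$\sum_{h\ge1}p\,\frac{b^2K^{4h}}{bK^{6h-1}}=O(b/K)$$
to the $\chi^2$-divergence from the ideal law. By Cauchy–Schwarz, $o$ contributes at most twice as much as these levels, since its ideal mass is at least $1/2$. Relative entropy is at most $\chi^2$ and adds over boxes. Pinsker's inequality therefore puts the two experiments within total variation distance $O(\sqrt{mb/K})=O(K^{-1/2})$.

In the ideal experiment, toss a coin of bias $b$ for each successive opening to decide whether the box is special. Give the special boxes the values $\xi_1,\xi_2,\dots$, conditionally i.i.d. from $H$. The number $Z$ of successes among all $m$ coins is independent of the $\xi_i$. Its mean lies in $[(1-\gamma)N-1,(1-\gamma)N]$ and its variance is at most $N$. By exchangeability, the prophet earns at least
$$\frac{\mathbf E\{\min(Z,N)\}}N\,\Pi\ge\Big(1-\gamma-\frac1N-\frac1{\sqrt N}\Big)\Pi\ge(1-3\gamma)\Pi.$$

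The non-special boxes can be simulated without knowing $H$. By Theorem 1, the gambler thus earns at most $(1/e+\gamma)\Pi$ from the first $N$ special boxes. Splitting the later ones into groups of $N$ and using Chebyshev's inequality, we see that they contribute at most
$$\Pi\sum_{h\ge1}\mathbf P(Z>hN)\le\Pi\sum_{h\ge1}\frac1{h^2\gamma^2N}\le2\gamma\Pi.$$
Non-special boxes contribute at most $1/K$. Hence
$$\rho(1-3\gamma)\Pi\le(1/e+3\gamma)\Pi+O(K^{-1/2}).$$
Choose $\gamma$ small and then $K$ large. □

Through Section 5, $\epsilon$ is fixed and $N,p,K$ are the resulting constants.

## 3 Special Case: Generalized Moments

Let $J$ be the space of arrays $\lambda=(\lambda_{l,r})\in[0,1]^{\{1,\dots,W\}\times\mathbb Z_p}$ that have at most one nonzero entry in each row and largest entry equal to $1$. Define the shift $(\sigma\lambda)_{l,r}=\lambda_{l,r+1}$.

Every continuous map $J\to\mathbb R^k$ is constant on some orbit $\{\sigma^h\lambda:h\in\mathbb Z_p\}$. This is a form of the Borsuk–Ulam theorem for $\mathbb Z_p$ (Bárány, Shlosman, and Szűcs 1981), and it is also the case $D=0$ of Lemma 6 below.

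*Proof of Theorem 3(a).* Let $f$ consist of $k$ generalized moments. Let $A$ put mass $b_\ell/K$ on every $(\ell,r)$ and the rest on $o$. For $1\le l\le W$, set $a_l=b_lK^{4(l-1)}$, so that $a_{l+1}=a_l/K^2$. Obtain $B(\lambda)$ from $A$ by moving mass $a_l\lambda_{l,r}$ from $o$ to $(l,r)$ for all $l\le W$ and all $r$. More than half the mass stays at $o$.

Choose an orbit on which the summary of $B(\lambda)$ is constant, and let $j$ be a row containing a $1$. Index the $p$ resulting distributions as $B^r$, where $B^r$ has the extra mass $a_j$ at $(j,r)$. Put
$$\theta=b_j/a_j\le1,\qquad C^r=(1-\theta)A+\theta B^r.\tag{1}$$
Since $f$ is affine, all the $C^r$ have the same summary. Their mass in excess of $A$ at a level $l\le W$ is at most $\theta a_l=b_jK^{2(j-l)}$, and conditions 1–3 follow. So $f$ is blind at some level $j\le W$.

At least $n/W$ boxes are therefore blind at a common level $j\le W$. If $k\le c\ln n$ with $c$ small and $n$ large, then $n/W\ge NK^{6W}$, and Lemma 4 applies. □

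**Remark.** *Linearity allowed us to mix in $A$ regardless of its summary. For a nonlinear summary, we need $A$ to have the same summary as the $B^r$.*

## 4 Distributions for an Arbitrary Summary

**Lemma 5.** *Every summary consisting of $k$ continuous statistics is blind at some level $j\le W^2$.*

**Remark.** *We stack $W$ copies of the construction in Section 3 and use one more array to switch the copies on and off. The $W$ blocks of $W$ levels account for the square root in Theorem 2.*

We need a Borsuk–Ulam theorem that equalizes a map over a whole tree of orbits. Such theorems go back to Gromov 2003 for $p=2$; see Memarian 2011, and see Blagojević and Sadovek 2023 for general iterated wreath products. We adapt their method to the form we need.

**Lemma 6.** *Let $D\ge0$ and let $\phi:J^{D+1}\to\mathbb R^k$ be continuous. One can assign an array $\lambda^\nu\in J$ to each word $\nu$ over $\mathbb Z_p$ of length at most $D$ so that*
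$$\phi\big(\sigma^{h_0}\lambda^{\varnothing},\ \sigma^{h_1}\lambda^{h_0},\ \dots,\ \sigma^{h_D}\lambda^{h_0\cdots h_{D-1}}\big)\tag{2}$$
*is the same for all $h\in\mathbb Z_p^{D+1}$.*

*Proof.* Let $V=\{y\in(\mathbb R^k)^{\mathbb Z_p}:\sum_ry_r=0\}$, which has even dimension $W-1$. The shift $(\sigma y)_r=y_{r+1}$ acts freely on the unit sphere of $V$. Let $Q$ be the join of this sphere with $\mathbb Z_p$. Thus $Q$ consists of $p$ discs $e,\sigma e,\dots,\sigma^{p-1}e$ glued along the sphere. An invariant triangulation of the sphere makes $Q$ a free $\mathbb Z_p$-cell complex of dimension $W-1$.

The space $J$ is equivariantly homeomorphic to the $W$-fold join of $\mathbb Z_p$, so it is $(W-2)$-connected. Hence there is an equivariant map $\iota:Q\to J$, built by extending over one orbit of cells at a time (Matoušek 2003, Section 6.2).

Let $I$ be the set of words of length at most $D$. Each $g=(g_\nu)\in\mathbb Z_p^I$ defines an automorphism of the tree of words of length at most $D+1$, by $g(\nu r)=g(\nu)(r+g_\nu)$. These automorphisms form a group $\mathcal G$ of order $p^{|I|}$, which acts on both $Q^I$ and $V^I$ by
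$$(x\cdot g)_\nu=\sigma^{g_\nu}x_{g(\nu)}.$$
The action on $Q^I$, and on its cells, is free: a shortest $\nu$ with $g_\nu\ne0$ has $g(\nu)=\nu$, so that coordinate is moved.

For $x\in Q^I$, let $u_h(x)$ be the value (2) with $\lambda^\nu=\iota(x_\nu)$. For a shorter word $\nu$, let $u_\nu(x)$ be the average of $u_h(x)$ over the words $h$ extending $\nu$. Then $u_\nu(x\cdot g)=u_{g(\nu)}(x)$, so
$$\Phi(x)_\nu=\big(u_{\nu r}(x)-u_\nu(x)\big)_{r\in\mathbb Z_p}$$
defines an equivariant map $\Phi:Q^I\to V^I$. A zero of $\Phi$ proves the lemma.

The map $\Phi$ is a section of the vector bundle $(Q^I\times V^I)/\mathcal G$ over $Q^I/\mathcal G$. This bundle is orientable because $|\mathcal G|$ is odd, and its rank equals the dimension of its base. It suffices to show that its Euler class is nonzero.

There are $p^{|I|}$ top-dimensional cells in $Q^I$, so the quotient has just one, the image of $e^I$. We claim that this cell is a cycle modulo $p$. Write $\partial e=(1+\sigma+\dots+\sigma^{p-1})z$ for a chain $z$ in the sphere. The boundary of $e^I$ is a signed sum, over $\nu\in I$, of the chains
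$$\sum_{r\in\mathbb Z_p}(\sigma^rz)\times e^{I\setminus\{\nu\}}.$$
The group element with $g_\nu=1$ and all other entries zero applies $\sigma$ to factor $\nu$ and only permutes the other factors. These have even dimension, so no sign appears. The $p$ summands therefore have the same image in the quotient, which proves the claim.

Finally, map $Q$ equivariantly to $V$ by the identity on the sphere, extended radially over each disc. Doing this in every coordinate gives a section whose only zero is the centre of the top cell, with index $\pm1$. The Euler class thus evaluates to $\pm1$ modulo $p$ on our cycle. □

*Proof of Lemma 5.* Write each level as $\ell=(\beta-1)W+l$ with $1\le\beta,l\le W$, and call $\beta$ its *block*. Set $a_\ell=b_\ell K^{4(l-1)}$. Given arrays $(\lambda^{(0)},\dots,\lambda^{(W)})\in J^{W+1}$, put mass
$$\frac{b_\ell}K+\lambda^{(0)}_{\beta,0}\;a_\ell\;\lambda^{(\beta)}_{l,r}$$
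on $(\ell,r)$ and the rest on $o$. Since $a_\ell\le K^{-2\ell-4}$, more than half the mass is at $o$. Apply Lemma 6, with $D=W$, to the summary of this distribution. We obtain distributions $P_h$, for $h\in\mathbb Z_p^{W+1}$, with one common summary. The masses of $P_h$ in block $\beta$ depend only on $h_0,\dots,h_\beta$.

The root array has an entry $\lambda^\varnothing_{\beta,r_0}=1$, and the other entries in that row are zero. Fix this $\beta$. The factor $\lambda^{(0)}_{\beta,0}$ is then $1$ if $h_0=r_0$ and $0$ otherwise. Let $A$ be any $P_h$ with $h_0\ne r_0$. In block $\beta$, it has only the masses $b_\ell/K$.

Now fix a word $\nu=h_0\cdots h_{\beta-1}$ with $h_0=r_0$. Let $l$ be a row of $\lambda^\nu$ containing a $1$, and put $j=(\beta-1)W+l$. For each of the $p$ choices of $h_\beta$, complete the word arbitrarily. This gives distributions $B^r$ that agree on all blocks before $\beta$. We index them so that $B^r$ has extra mass $a_j$ at $(j,r)$ and no other extra mass at level $j$.

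Define $\theta$ and $C^r$ by (1), and write $b=b_j$. Condition 1 is immediate. At a level $\ell$ in block $\beta$, the extra mass of $C^r$ is at most $\theta a_\ell=bK^{2(j-\ell)}$. On earlier blocks the $C^r$ coincide, so condition 3 holds. In a later block with first level $\ell_0$, the extra mass at level $\ell$ is at most
$$a_\ell=bK^{-6(\ell_0-j)-2(\ell-\ell_0)}\le bK^{-2(\ell-j)}.$$
The remaining mass at any level $\ell>j$ is $pb_\ell/K\le bK^{-6(\ell-j)}$. This gives condition 2. □

## 5 General Case: $k$-Statistic Gambler

*Proof of Theorem 2(a).* By Lemma 5, at least $n/W^2$ of the summaries are blind at a common level $j\le W^2$. If $k\le c\sqrt{\ln n}$, then $W^2\le p^2c^2\ln n$. For $c$ small and $n$ large, this gives $n/W^2\ge NK^{6W^2}$, and Lemma 4 applies. □

## 6 A Matching Gambler

Fix $\delta\in(0,1/10]$ and call the numbers $t_l=(1+\delta)^l$, for $l\in\mathbb Z$, *grid points*. A *grid variable* has finite mean and takes values among $0$ and the grid points. The gambler randomly rounds each positive value $X$ to one of its two neighbouring grid points, obtaining a grid variable $Y$ with $\mathbf E\{Y\mid X\}=X$. Then $Y\le(1+\delta)X$, and $\mathbf E\{\max_iY_i\}\ge\mathbf E\{\max_iX_i\}$ by Jensen's inequality. So we may work with the $Y_i$ at the cost of a factor $1+\delta$.

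For a grid variable $Y$ with mean $\mu$, define
$$g(t)=\frac{\mathbf E\{(Y-t)^+\}}t,\qquad q_l=\mathbf P(Y>t_l)=\frac{g(t_l)-(1+\delta)g(t_{l+1})}\delta.$$
We will repeatedly use
$$q_l\le g(t_l)/\delta,\qquad g(t)\le\mu/t,\qquad g(t)\le(s/t)\,g(s)\quad\text{for }0<s\le t.\tag{3}$$

### The Summary

Set
$$\Delta=\sqrt{\delta\ln n},\qquad\eta=e^{-\Delta},\qquad L=\Big\lceil\frac{2\ln n}\Delta\Big\rceil,\qquad M=\Big\lceil\frac{20\Delta}{\ln(1+\delta)}\Big\rceil.$$
Suppose $\mu>0$. The function $g$ falls continuously from $\infty$ to $0$ and is strictly decreasing while positive. For integers $-L-1\le a\le L$, define the *landmark* $z_a$ by $g(z_a)=e^{-a\Delta}$. By (3), $z_a<z_{a+1}\le e^\Delta z_a$.

Let $w$ be the continuous function that vanishes up to $z_{-L-1}$, equals $e^{3a\Delta/4}$ at $z_a$ for $|a|\le L$, is linear between consecutive landmarks, and is constant after $z_L$. Then
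$$w(t)g(t)^{3/4}\le e^\Delta\ \text{ for all }t>0,\qquad w(t)g(t)^{3/4}\ge e^{-\Delta}\ \text{ on }[z_{-L},z_L].\tag{4}$$
Define the *checksums*
$$S_r=\sum_{l\equiv r\ (\mathrm{mod}\ M)}w(t_l)\,q_l,\qquad r\in\mathbb Z_M.$$
The summary consists of $\mu$, the landmarks, and the numbers $\mu S_r$. If $\mu=0$, all its entries are zero. Its length is $2L+M+3=O(\sqrt{\delta^{-1}\ln n})$.

This summary is Wasserstein-continuous in the law of $X$. Indeed, $\mathbf E\{(Y-t)^+\}$ is the expectation of a $1$-Lipschitz function of $X$. Where $\mu>0$, the landmarks are then continuous by strict monotonicity. The checksums are continuous there by dominated convergence, since $w$ is bounded, vanishes near $0$ locally uniformly, and $q_l\le\mu/t_l$. For continuity at $\mu=0$, note that $z_a\le\mu e^{a\Delta}$. Also, the nonzero terms of $S_r$ are at most $e^\Delta g(t_l)^{1/4}/\delta$ with $t_l>z_{-L-1}$, so (3) bounds $S_r$ in terms of $n$ and $\delta$ alone.

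**Lemma 7.** *Let $n$ be sufficiently large in terms of $\delta$. For every grid point $t\ge\mu/n$, the summary determines a number $c(t)$ and a bounded function $\psi_t$ such that*
$$\big|c(t)-\mathbf E\{\psi_t(Y)\}-g(t)\big|\le\eta\,g(t)+n^{-2},\qquad\mathbf E\{\psi_t(Y)^2\}\le\eta^2g(t).$$

**Remark.** *A checksum adds the tail probability we want to others far above and far below it. The weights make the terms above negligible. The terms below concern much more frequent values, so they can be estimated from a few rejected boxes and subtracted. This resembles modulo coding with side information (Zamir, Shamai, and Erez 2002).*

*Proof of Lemma 7.* If $\mu=0$ or $t\ge z_L$, then $g(t)\le n^{-2}$, and we take $c(t)=0$ and $\psi_t=0$. Otherwise $g(t)\le n$, so $z_{-L}\le t<z_L$.

Write $w_l=w(t_l)$ and $g_l=g(t_l)$. For a grid point $t_j\in[z_{-L},z_L]$, define the finite sum
$$\chi_j(y)=\sum_{h\ge1}\frac{w_{j-hM}}{w_j}\,\mathbf 1_{y>t_{j-hM}}.$$
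Put $\zeta=2e^{-3\Delta}/\delta$. Using (3), (4), and $(1+\delta)^{-M/4}\le e^{-5\Delta}\le1/2$, we get
$$0\le\frac{S_j}{w_j}-\mathbf E\{\chi_j(Y)\}-q_j=\sum_{h\ge1}\frac{w_{j+hM}\,q_{j+hM}}{w_j}\le\frac{e^{2\Delta}}\delta g_j^{3/4}\sum_{h\ge1}g_{j+hM}^{1/4}\le\zeta g_j,$$
where the index of $S_j$ is read modulo $M$. Similarly, the triangle inequality in $L^2$ gives
$$\|\chi_j(Y)\|_2\le\sum_{h\ge1}\frac{w_{j-hM}\sqrt{q_{j-hM}}}{w_j}\le\frac{e^{2\Delta}}{\sqrt\delta}g_j^{3/4}\sum_{h\ge1}g_{j-hM}^{-1/4}\le\zeta\sqrt{g_j}.$$

Let $z$ be the first landmark with $z\ge t$, and let $\alpha_j$ be the length of $[t_j,t_{j+1}]\cap[t,z]$ divided by $t$. Integrating the tail of $Y$ from $t$ to $z$ gives
$$g(t)=\frac{z\,g(z)}t+\sum_j\alpha_jq_j.$$
Here $\sum_j\alpha_j\le e^\Delta$. If $\alpha_j>0$, then $t\le t_j<z$, and so $g_j\le g(t)$. Summing over these $j$, set
$$c(t)=\frac{z\,g(z)}t+\sum_j\alpha_j\frac{S_j}{w_j},\qquad\psi_t=\sum_j\alpha_j\chi_j.$$
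Both are determined by the summary. The claimed bounds follow because $e^\Delta\zeta\le\eta$ for large $n$. □

### The Stopping Rule

From now on, subscripts on $g$ refer to boxes. For independent grid variables $Y_i$, write $g_i$ for their functions and $G=\sum_ig_i$. Hats denote the same objects for a second list $\hat Y_i$ of the same length.

**Lemma 8.** *There is $\kappa=\kappa(\delta)\in(0,1/10)$ with the following property. Suppose the gambler knows the laws of the $\hat Y_i$ and a number $u$ with $\hat G(u)=1$. Suppose also that*
$$|G(t)-\hat G(t)|\le\kappa(1+\hat G(t)),\qquad|g_i(t)-\hat g_i(t)|\le\kappa(1+\hat g_i(t))\tag{5}$$
*for all $i$ and all grid points $t\in[\delta^2u,u/\delta^2]$. Then, in either order model, it can earn at least $(\Gamma-O(\delta))\,\mathbf E\{\max_iY_i\}$, where the implied constant is absolute.*

**Remark.** *The proof treats a few boxes individually and the rest as i.i.d., following Cristi and Ziliotto 2024.*

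*Proof of Lemma 8.* We take $\kappa$ sufficiently small throughout. At a grid point $s\in[u/4,u/2]$ we have $\hat G(s)\ge2$, so $G(s)\ge1$. Accepting the first value above $s$ earns at least $s\,\mathbf P(\text{stop})+sG(s)\,\mathbf P(\text{never stop})\ge s$. Hence $\mathbf E\{\max_iY_i\}\ge u/4$.

Let $T$ be the first grid point with $T\ge u/\delta$. Then $\hat G(T)\le\delta$ and $G(T)\le2\delta$. Let $\mathcal L$ be the set of the $O_\delta(1)$ grid points in $[\delta u,T]$. For $v\in\mathcal L$, put
$$Q_v=\sum_i\mathbf P(\hat Y_i\ge v),\qquad\pi_v=\min\{1,1/(\delta Q_v)\}.$$
Since $Q_T\le u/(T-u)<1$, we have $\pi_T=1$.

If $\min(Y_i,T)=v\in\mathcal L$, let $Z_i'=v$ with probability $\pi_v$. In all other cases let $Z_i'=0$. The gambler can generate $Z_i'$ from $Y_i$. For the analysis, independently call box $i$ a *jackpot* with probability $g_i(T)$. Let $Z_i=T$ for a jackpot and $Z_i=Z_i'$ otherwise. Define $\hat Z_i'$ and $\hat Z_i$ from $\hat Y_i$ and $\hat g_i$ in the same way.

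*Step 1: the prophet loses little on $Z$.* Let $v\in\mathcal L$. The probability $\mathbf P(\min(Y_i,T)=v)$ is a fixed linear combination, with coefficients $O_\delta(1)$, of the values of $g_i$ at $v$ and its two neighbours. For $t\ge\delta^2u$, the inequality $(y-t)^+\le(y-u)^++u\mathbf 1_{y>t}$ gives
$$\hat g_i(t)\le2\delta^{-2},\qquad\hat G(t)\le\delta^{-2}\Big(1+\sum_i\mathbf P(\hat Y_i>t)\Big).$$
As $\pi_v(1+Q_v)=O_\delta(1)$, it follows from (5) that each of
$$\mathbf P(Z_i'=v),\qquad g_i(T),\qquad\sum_i\mathbf P(Z_i'=v),\qquad G(T)\tag{6}$$
is $O_\delta(1)$ and differs from its hatted version by $O_\delta(\kappa)$.

If $Q_v\le1/\delta$, then no value at least $v$ is discarded, so $\mathbf P(\max_i Z_i'\ge v)=\mathbf P(\max_i Y_i\ge v)$. Otherwise, since $\pi$ is nondecreasing, $\sum_i\mathbf P(\hat Z_i'\ge v)\ge\pi_vQ_v=1/\delta$. In that case (6) gives $\mathbf P(\max_i Z_i'\ge v)\ge1-e^{1-1/\delta}\ge1-\delta$. Therefore
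$$\mathbf E\{\max_iZ_i'\}\ge(1-\delta)\,\mathbf E\{\max_i\min(Y_i,T)\}-\delta u.$$
Some jackpot occurs with probability at least $G(T)(1-G(T))$, and none occurs with probability at least $1-G(T)$. Also $\mathbf E\{\max_iY_i\}\le\mathbf E\{\max_i\min(Y_i,T)\}+TG(T)$. Hence
$$\mathbf E\{\max_iZ_i\}\ge(1-G(T))\big(TG(T)+\mathbf E\{\max_iZ_i'\}\big)\ge(1-O(\delta))\,\mathbf E\{\max_iY_i\}.\tag{7}$$

*Step 2: a rule for $Z$ gives a rule for $Y$.* Take any rule that always accepts $T$, and run it on the $Z_i'$. Let $R$ be the expected $Z'$-value it accepts, and let $\omega_i$ be the probability that it opens box $i$. Whether box $i$ is opened is independent of $Y_i$, so the expected $Y$-value accepted is at least $R+\sum_i\omega_iTg_i(T)$.

A run on the $Z_i$ agrees with this run until a jackpot is opened, so it earns at most $R+T\sum_i\omega_ig_i(T)$. The gambler can thus collect at least the rule's expected reward on $Z$.

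*Step 3: $Z$ is close to a known instance.* Call box $i$ *small* if $\mathbf P(\hat Z_i\ne0)\le\sqrt\kappa$, and *large* otherwise. Let $Z^*$ be the known instance in which each large box has the law of $\hat Z_i$ and the small boxes are i.i.d. with the average of their laws under $\hat Z$.

By (6), there are $O_\delta(\kappa^{-1/2})$ large boxes, so their joint laws under $Z$ and $Z^*$ are within total variation distance $O_\delta(\sqrt\kappa)$. For a small box, $g_i(T)\le\mathbf P(Z_i\ne0)=O_\delta(\sqrt\kappa)$, and likewise with hats. Subtracting the large boxes from the sums in (6), and using
$$\mathbf P(Z_i=v)=(1-g_i(T))\,\mathbf P(Z_i'=v)+g_i(T)\mathbf 1_{v=T},$$
we find that the expected number of small boxes of value $v\in\mathcal L$ differs by $O_\delta(\sqrt\kappa)$ between $Z$ and $Z^*$.

A Bernoulli variable of mean $x$ can be coupled with a Poisson variable of mean $x$ so that they differ with probability at most $x^2$. Hence, in each instance, the counts of the values $v\in\mathcal L$ among small boxes are jointly within $O_\delta(\sqrt\kappa)$ of independent Poisson variables with the same means. The two count vectors are therefore within $O_\delta(\sqrt\kappa)$ of each other.

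Let the gambler relabel the small boxes by a uniformly random permutation. The law of an exchangeable vector is determined by the law of its counts, so the relabelled $Z$ is within total variation distance $O_\delta(\sqrt\kappa)$ of $Z^*$. Relabelling preserves both order models.

The gambler uses an optimal rule for $Z^*$, which we may assume always accepts the largest possible value $T$. On the relabelled $Z$, this rule earns at least $\Gamma\,\mathbf E\{\max_iZ_i\}-O_\delta(\sqrt\kappa)\,T$. Since $T\le2u/\delta\le(8/\delta)\,\mathbf E\{\max_iY_i\}$, Step 2 and (7) finish the proof. □

*Proof of Theorem 2(b).* Use the summary above for every box, and let $n\to\infty$ with $\delta$ fixed. All estimates below are uniform over instances. We may assume $\mu_*=\max_i\mathbf E\{X_i\}>0$. Let $\mathcal T$ be the set of the $O(\delta^{-1}\ln n)$ grid points in $[\mu_*/n,n^2\mu_*]$. Lemma 7 provides $c_i(t)$ and $\psi_{i,t}$ for all $i$ and all $t\in\mathcal T$.

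The gambler rejects a $\mathrm{binomial}(n,\eta)$ number of initial boxes, choosing them uniformly at random in free order. The rejected set $U$ then contains each box independently with probability $\eta$. Let $G_{\rm all}=\sum_ig_i$ and $G=\sum_{i\notin U}g_i$. The gambler computes
$$\tilde G(t)=\sum_{i=1}^nc_i(t)-\frac1\eta\sum_{i\in U}\psi_{i,t}(Y_i).$$
By Lemma 7,
$$\big|\mathbf E\{\tilde G(t)\}-G_{\rm all}(t)\big|\le\eta\,G_{\rm all}(t)+\frac1n,\qquad\operatorname{Var}\tilde G(t)\le\frac1\eta\sum_i\mathbf E\{\psi_{i,t}(Y_i)^2\}\le\eta\,G_{\rm all}(t).$$
Also $\mathbf E\{G_{\rm all}(t)-G(t)\}=\eta\,G_{\rm all}(t)$. By the inequalities of Markov and Chebyshev, except with probability $2\sqrt\eta$,
$$G(t)\ge(1-\sqrt\eta)\,G_{\rm all}(t),\qquad|\tilde G(t)-G(t)|=O(\eta^{1/4})(1+G(t)).$$
Since $|\mathcal T|\sqrt\eta\to0$, these hold for all $t\in\mathcal T$ with probability $1-o(1)$. Call this event *success*. Lemma 7 also gives $|c_i(t)-g_i(t)|\le\eta g_i(t)+n^{-2}+\eta\sqrt{g_i(t)}$. So for large $n$, success implies
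$$|\tilde G(t)-G(t)|<\frac\kappa3(1+G(t)),\qquad|c_i(t)-g_i(t)|<\frac\kappa3(1+g_i(t))\tag{8}$$
for all $t\in\mathcal T$ and $i\notin U$.

The gambler enumerates the lists $(\hat Y_i)_{i\notin U}$ of finitely supported grid variables with rational probabilities. It takes the first list that satisfies (8) with hats on $G$ and $g_i$, and gives up if there is none. On success such a list exists, because (8) consists of finitely many strict inequalities and the true laws can be approximated. The triangle inequality then gives (5) on $\mathcal T$.

We have $G_{\rm all}(t)\ge4$ for $t\le\mu_*/5$ and $G_{\rm all}(t)\le1/4$ for $t\ge4n\mu_*$. On success, the solution of $\hat G(u)=1$ therefore lies in $[\mu_*/6,5n\mu_*]$. For large $n$, $\mathcal T$ then contains every grid point required by Lemma 8.

Conditionally on the rejected boxes and their values, the other boxes keep their independent laws, and a random order remains uniform. On success, Lemma 8 earns a fraction $\Gamma-O(\delta)$ of their expected maximum. That conditional expected maximum never exceeds $\mathbf E\{\max_{i\le n}Y_i\}$, and its average over $U$ is at least $(1-\eta)\,\mathbf E\{\max_{i\le n}Y_i\}$. After accounting for rounding, the ratio is at least $\Gamma-O(\delta)-o(1)$. Take $\delta$ to be a small absolute constant times $\epsilon$. □

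*Proof of Theorem 3(b).* It suffices to obtain the conclusion of Lemma 7 from $O(\delta^{-1}\ln n)$ generalized moments. Take $M=\lceil16\ln n/\ln(1+\delta)\rceil$ and report $\mu$ and
$$S_r=\sum_{l\equiv r\ (\mathrm{mod}\ M)}\sqrt{t_l}\,q_l,\qquad r\in\mathbb Z_M.$$
Each $S_r$ equals $\mathbf E\{\varphi_r(X)\}$ for a continuous function $\varphi_r(x)=O_\delta(\sqrt x)$, so it is Wasserstein-continuous. Since $q_l\le\min(1,\mu/t_l)$, for $t_j\ge\mu/n^4$ and large $n$ we have
$$0\le S_j/\sqrt{t_j}-q_j\le(1+n^4)\sum_{h\ge1}n^{-8h}\le n^{-3}.$$
At a grid point $t\ge\mu/n$,
$$g(t)=\frac\mu t-\sum_{t_j<t}\frac{\delta t_j}t\,q_j,\qquad\text{where }\sum_{t_j<t}\frac{\delta t_j}t=1.$$
Drop the terms with $t_j<t/n^3$ and replace each remaining $q_j$ by $S_j/\sqrt{t_j}$. The resulting number $c(t)$ is within $3n^{-3}$ of $g(t)$, so we may take $\psi_t=0$. □

## 7 Future Work

Theorem 2 locates the transition but does not describe it. We do not know whether $\rho_n(\lfloor x\sqrt{\ln n}\rfloor)$ converges for fixed $x$, or whether a limit would rise gradually or jump from $1/e$ to $\Gamma$. Our constant $c$ depends on the Ramsey argument behind Theorem 1 and is probably far from optimal.

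A second question concerns selecting several boxes. Lemma 7 does not refer to the stopping problem, but Lemma 8 relies on the small boxes being interchangeable. Under a matroid or matching constraint they are not, and it remains open whether $O(\sqrt{\log n})$ statistics still recover the full-knowledge ratio.
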